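# Non-Additive Shortest Paths: A Counting Proof for the Extended Hull Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-additive shortest path (NASP) problem one minimizes the cost of a path plus a convex, non-decreasing, differentiable function of its resource. For integral costs in $[0,C]$ and resources in $[0,R]$, Tsaggouris and Zaroliagis showed that their extended hull algorithm solves the Lagrangian relaxation of NASP in $O(\log(nRC)(m+n\log n))$ time, with arithmetic and function evaluations at unit cost. We give a short, self-contained proof for the same algorithm. The steps of the algorithm have distinct subset sums, and these sums are integer points of an $nC\times nR$ rectangle. The same observation bounds the number of iterations by $O(m\log m)$ for arbitrary non-negative real costs and resources.

## 1 Introduction

Consider a digraph with $n$ nodes and $m$ edges, where every edge has a cost and consumes a resource, such as time. If the resource of a path is priced non-linearly, the total price is no longer a sum over the edges. Finding a cheapest path is then the *non-additive shortest path* (NASP) problem. Its Lagrangian relaxation supplies the bounds from which an exact algorithm can start.

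The relaxation can be solved by the *hull approach*. This method keeps two paths, computes a shortest path for the weights under which the two tie, and substitutes it for one of them. Handler and Zang [5] used it for the resource constrained shortest path (RCSP) problem, and variants for non-linear objectives appear in [6, 10]. Mehlhorn and Ziegelmann [9] proved a logarithmic iteration bound for RCSP. Tsaggouris and Zaroliagis [12, Theorem 1] extended the algorithm and the bound to NASP.

The proofs in [9, 12] follow a triangle of unexplored points in the resource-cost plane and show that each iteration divides its area by at least four. The related discrete Newton method is also analyzed by showing that some quantity decreases geometrically [2, 11]. Strongly polynomial bounds for the hull approach to RCSP are due to Jüttner et al. [8] and Jüttner [7].

In this paper we replace the measurement of progress by a count. Our contribution has two parts.

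(i) We prove the theorem of [12] for the unchanged algorithm, with arbitrary tie-breaking among shortest paths. The iteration bound uses only the sign of an affine function and a telescoping sum. It needs no geometric construction, no contraction estimate, and no lower bound on an area or other potential.

(ii) Counting the same sums in $\mathbb Z^E$ instead of $\mathbb Z^2$ gives $O(m\log m)$ iterations for non-negative real data.

Bounding the size of a set by counting its distinct subset sums is classical [3]. The closest geometric precedent we know is due to Crombez, da Fonseca and Gérard [1]. They use lattice-preserving reflections to show that a Quickhull step discards half of the remaining points of a digital convex set, and that idea suggested our Lemma 4. Part (ii) resembles Goemans' lemma on geometrically decreasing signed sums (see [11] and [2, Lemma 3.5]). None of these results is used below. Our optimality argument is ordinary weak duality, applied to the three final cases distinguished in [12].

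## 2 Preliminaries and Problem Formulation

Let $G=(V,E)$ be the digraph, and let $c,r:E\to\mathbb R_{\ge0}$ be the costs and resources. Let $P\neq\emptyset$ be the set of simple $s$-$t$ paths. We identify a path with its incidence vector, so that paths can be subtracted and $c$ and $r$ are linear functions on $\mathbb R^E$.

Let $U:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be convex, non-decreasing and differentiable. NASP is the problem of minimizing
$$F(x)=c(x)+U(r(x))$$
over $x\in P$.

For a *multiplier* $\mu\in[0,\infty]$, define
$$w_\mu=c+\mu r\quad(\mu<\infty),\qquad w_\infty=r .$$
A path is *$\mu$-shortest* if it minimizes $w_\mu$ over $P$. We write $SP(\mu)$ for any such path. Dijkstra's algorithm finds one in $O(m+n\log n)$ time [4].

As is implicit in [12], arithmetic operations and evaluations of $U$ and $U'$ take unit time. These suffice to find an optimal multiplier. To report the optimal value as well, we may have to solve one scalar equation $U'(z)=\nu$ at the end. This is the evaluation of the inverse of $U'$ made in [12], and we also count it as one operation.

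## 3 Lagrangian Relaxation and its Solution

Since $U$ is non-decreasing, NASP amounts to minimizing $c(p)+U(z)$ subject to $p\in P$ and $r(p)\le z$. Moving the last constraint into the objective, with a finite multiplier $\mu\ge0$, gives
$$L(\mu)=\min_{p\in P}w_\mu(p)+\inf_{z\ge0}\bigl(U(z)-\mu z\bigr).$$
The *Lagrangian relaxation* is the problem of maximizing $L$. For every such $\mu$ and every $x$ in the convex hull $\operatorname{conv}P$,
$$L(\mu)\le w_\mu(x)+U(r(x))-\mu r(x)=F(x). \tag{1}$$

We call $(\mu,x)$ an *optimal pair* if equality holds. In that case (1) shows that $\mu$ maximizes $L$ and that $x$ minimizes $F$ over $\operatorname{conv}P$. If $x$ is a path, it also solves NASP. Our goal is to compute an optimal pair.

### 3.1 The Ingredients

The first lemma is all that we need for the running time.

**Lemma 1** *Let $0\le\alpha<\beta\le\infty$, let $p$ be $\alpha$-shortest, and let $q$ be $\beta$-shortest. Then $w_\lambda(p-q)\le0$ for $\lambda\in[0,\alpha]$, and $w_\lambda(p-q)\ge0$ for $\lambda\in[\beta,\infty]$.*

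*Proof.* For finite $\lambda$, the function $f(\lambda)=w_\lambda(p-q)$ is affine, with slope $r(p-q)=f(\infty)$. By assumption $f(\alpha)\le0\le f(\beta)$. Hence the slope is non-negative, whether or not $\beta$ is finite, and both claims follow. ∎

The second lemma recognizes an optimal pair.

**Lemma 2** *If $x$ is a convex combination of $\mu$-shortest paths and $U'(r(x))=\mu$, then $(\mu,x)$ is an optimal pair.*

*Proof.* We have $w_\mu(x)=\min_{p\in P}w_\mu(p)$. The convex function $U(z)-\mu z$ has derivative zero at $z=r(x)$, so it is minimized there. Thus (1) is an equality. ∎

### 3.2 The Extended Hull Algorithm

The algorithm of [12] is as follows.

1. Set $\mu_l=0$, $p_l=SP(0)$, $\mu_h=\infty$ and $p_h=SP(\infty)$.
2. If $r(p_l)=r(p_h)$, stop. Otherwise compute
$$\mu_m=\frac{c(p_h)-c(p_l)}{r(p_l)-r(p_h)},$$
which is the unique multiplier at which $p_l$ and $p_h$ have equal weight. Stop unless $\mu_l<\mu_m<\mu_h$.
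3. Compute $p_m=SP(\mu_m)$.
   - If $U'(r(p_m))=\mu_m$, return $(\mu_m,p_m)$.
   - If $U'(r(p_m))>\mu_m$, replace $(\mu_l,p_l)$ by $(\mu_m,p_m)$ and go to Step 2.
   - If $U'(r(p_m))<\mu_m$, replace $(\mu_h,p_h)$ by $(\mu_m,p_m)$ and go to Step 2.

An *iteration* is an execution of Step 3. At all times $\mu_l<\mu_h$, the path $p_l$ is $\mu_l$-shortest, the path $p_h$ is $\mu_h$-shortest, and
$$\mu_l\le U'(r(p_l)),\qquad U'(r(p_h))\le\mu_h. \tag{2}$$
Indeed, (2) holds initially because $U'\ge0$, and each replacement preserves all of these properties.

We begin with correctness. A pair returned in Step 3 is optimal by Lemma 2. The next lemma gives the answer after a stop in Step 2.

**Lemma 3** *If the algorithm stops in Step 2, then $p_l$ and $p_h$ have equal weight at some $\nu\in\{\mu_l,\mu_h\}$. Put $a=U'(r(p_l))$ and $b=U'(r(p_h))$.*

*(i) If $a\le\nu$, then $(a,p_l)$ is an optimal pair.*

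*(ii) If $b\ge\nu$, then $(b,p_h)$ is an optimal pair.*

*(iii) If $b<\nu<a$, then some convex combination $x$ of $p_l$ and $p_h$ has $U'(r(x))=\nu$, and $(\nu,x)$ is an optimal pair.*

*Proof.* The function $f(\lambda)=w_\lambda(p_l-p_h)$ satisfies $f(\mu_l)\le0\le f(\mu_h)$. If both inequalities were strict, $f$ would have positive slope and a root strictly between $\mu_l$ and $\mu_h$, and the algorithm would not stop. So $\nu$ exists. One of the two paths is $\nu$-shortest, hence both are.

A path that is shortest for two multipliers is shortest for every multiplier between them, since the intermediate weight is a non-negative combination of the other two. In case (i), (2) gives $\mu_l\le a\le\nu$, so $p_l$ is $a$-shortest. In case (ii), it gives $\nu\le b\le\mu_h$, so $p_h$ is $b$-shortest. In case (iii), $x$ exists by the intermediate value property of $U'$. In each case Lemma 2 applies. ∎

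The stopping rule is also described in [12] as the failure of $p_m$ to improve on $p_l$ and $p_h$ under $w_{\mu_m}$. Stopping at that moment adds no iteration. Both paths are then $\mu_m$-shortest, so the proof of (i)–(iii) applies with $\nu=\mu_m$.

It remains to count the iterations. Suppose that there are at least $k\ge1$ of them. At the start of iteration $i\le k$, put
$$I_i=[\mu_l,\mu_h],\qquad \mu_i=\mu_m,\qquad u_i=p_l-p_h .$$
The intervals $I_i$ are nested. The multiplier $\mu_i$ lies strictly inside $I_i$ and, for $i<k$, is an endpoint of $I_{i+1}$.

Define the *steps* $v_i=u_i-u_{i+1}$ for $i<k$, and let $v_k=u_k$. Then $v_i+\dots+v_k=u_i$, so the choice of $\mu_i$ says that
$$w_{\mu_i}(v_i+\dots+v_k)=0. \tag{3}$$
Each $v_j$ is one of the differences $p_l-p_m$, $p_m-p_h$, $p_l-p_h$ of the paths of iteration $j$. Therefore Lemma 1 applies to $v_j$, with $\alpha,\beta\in I_j$. For a set $S$ of indices, write $v_S=\sum_{j\in S}v_j$.

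**Lemma 4** *The $2^{k-1}$ points $(c(v_S),r(v_S))$, for $S\subseteq\{1,\dots,k-1\}$, are distinct.*

*Proof.* Let $S\ne T$, and let $i$ be the first index at which they differ, say $i\in S\setminus T$. Deleting common indices does not change $v_S-v_T$, so we may assume that neither set has an index below $i$.

The multiplier $\mu_i$ is an endpoint of $I_{i+1}$, which contains all later intervals. By Lemma 1, we can therefore choose the sign of $w=\pm w_{\mu_i}$ so that $w(v_j)\ge0$ for all $j>i$. Moreover $w(v_k)>0$, because the two paths that define $v_k$ tie only at $\mu_k\neq\mu_i$. Since $S$ contains $i$ but not $k$, and $T$ has only indices above $i$, (3) gives
$$w(v_S)<w(v_i+\dots+v_k)=0\le w(v_T).$$
As $w$ is a linear combination of $c$ and $r$, the two points differ. ∎

Now let the costs and resources be integers in $[0,C]$ and $[0,R]$. Lemma 1 with $\lambda=0$ and $\lambda=\infty$ gives $c(v_j)\le0\le r(v_j)$ for every $j$. The steps add up to $u_1$, a difference of two paths, so
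$$-nC\le c(u_1)\le c(v_S)\le0\le r(v_S)\le r(u_1)\le nR .$$
The points of Lemma 4 are thus distinct integer points of one rectangle, and
$$2^{k-1}\le(nC+1)(nR+1).$$
Step 1 makes two shortest path computations, and each iteration makes one. Together with Lemmas 2 and 3, this proves the theorem.

**Theorem 1** *Let $U$ be convex, non-decreasing and differentiable, and let the costs and resources be integers in $[0,C]$ and $[0,R]$, where $C,R\ge1$. The extended hull algorithm solves the Lagrangian relaxation of NASP in at most $1+\log_2\bigl((nC+1)(nR+1)\bigr)$ iterations. In the model of Section 2, its running time is $O(\log(nRC)(m+n\log n))$.*

*Remark.* The bounds passed to the exact algorithm of [12] follow directly. In cases (i) and (ii) of Lemma 3, NASP itself is solved. In case (iii), $F(x)$ is a lower bound on its optimum and $\min\{F(p_l),F(p_h)\}$ is an upper bound. Let $q$ be an optimal path and let $p\in\{p_l,p_h\}$. Since $p$ is $\nu$-shortest and $U$ is convex,
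$$0\ge F(q)-F(p)\ge\bigl(U'(r(p))-\nu\bigr)\bigl(r(q)-r(p)\bigr).$$
Hence $r(p_h)\le r(q)\le r(p_l)$. Then $F(q)\le F(p_h)$ and the monotonicity of $U$ give $c(q)\le c(p_h)$.

## 4 Generalization

Integrality was used only to count the points of the rectangle. Without it, Lemma 4 still shows that the $2^{k-1}$ vectors $v_S\in\mathbb Z^E$ are distinct. Each step has entries in $\{-1,0,1\}$, so the entries of $v_S$ have absolute value at most $k-1$. Hence $2^{k-1}\le(2k-1)^m$, which yields the following.

**Theorem 2** *Let $U$ be convex, non-decreasing and differentiable, and let $m\ge2$. For arbitrary non-negative real costs and resources, the extended hull algorithm, run in exact arithmetic, solves the Lagrangian relaxation of NASP in $O(m\log m)$ iterations.*

Finally, Lemma 4 does not depend on how Step 3 chooses the path to replace. Both iteration bounds therefore hold for every replacement rule. In particular, they hold for the rule used for RCSP, and for the rule of [12, Section 5] for two convex functions with side constraints.

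## References

[1] L. Crombez, G. D. da Fonseca, and Y. Gérard, "Efficient Algorithms to Test Digital Convexity", arXiv:1901.04738, 2019.

[2] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh, "An Accelerated Newton–Dinkelbach Method and its Application to Two Variables Per Inequality Systems", arXiv:2004.08634.

[3] P. Erdős, "Problems and Results in Additive Number Theory", in *Colloque sur la Théorie des Nombres*, Bruxelles 1955, pp. 127-137.

[4] M. Fredman and R. Tarjan, "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms", *Journal of the ACM* 34(1987), pp. 596-615.

[5] G. Handler and I. Zang, "A Dual Algorithm for the Constrained Shortest Path Problem", *Networks* 10(1980), pp. 293-310.

[6] M. Henig, "The Shortest Path Problem with Two Objective Functions", *European Journal of Operational Research* 25(1985), pp. 281-291.

[7] A. Jüttner, "On Resource Constrained Optimization Problems", in *Proc. 4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*, 2005.

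[8] A. Jüttner, B. Szviatovszki, I. Mécs, and Z. Rajkó, "Lagrange Relaxation Based Method for the QoS Routing Problem", in *Proc. IEEE INFOCOM 2001*, pp. 859-868.

[9] K. Mehlhorn and M. Ziegelmann, "Resource Constrained Shortest Paths", in *Algorithms* – ESA 2000, Lecture Notes in Computer Science 1879, pp. 326-337.

[10] P. Mirchandani and M. Wiecek, "Routing with Nonlinear Multiattribute Cost Functions", *Applied Mathematics and Computation* 54(1993), pp. 215-239.

[11] T. Radzik, "Fractional Combinatorial Optimization", in *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998.

[12] G. Tsaggouris and C. Zaroliagis, "Non-Additive Shortest Paths", Technical Report TR 2004/03/01, Computer Technology Institute, Patras, 2004.
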